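# The Limits of Anomalous Duality in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lagrangian which is concave in each variable defines a primal functional and, in Auchmuty's terminology, an anomalous dual. We show that on an infinite dimensional Hilbert space these two functionals may be topologically unrelated, except that their minimum values agree. Take any two Morse functionals with bounded second derivatives and quadratic radial growth, each obeying the Palais–Smale condition and having a unique minimizer. After adding a square and making homeomorphic changes of variables, they are the primal and the anomalous dual of a smooth Lagrangian, uniformly concave in each variable, if and only if they have the same minimum value. In particular, the dual may be taken to be the square of the norm, up to a homeomorphism and a constant. We also give a Fredholm condition which restores the equality of Morse indices, and a lower bound on the coupling needed to remove a local minimum.

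## 1. INTRODUCTION

In [3], Auchmuty associated with a Lagrangian $L(x,y)$ the two functionals

$$f(x)=\sup_y L(x,y),\qquad h(y)=\sup_x L(x,y),\tag{1.1}$$

and called the minimization of $h$ the anomalous dual of the minimization of $f$. His Theorem 5.3 shows, under non-degeneracy assumptions, that corresponding critical points have the same Morse index when $x$ and $y$ have the same finite dimension. His Theorem 6.3 asserts that local minima still correspond in infinite dimensions, when the Hamiltonian is convex in each variable and obeys certain continuity conditions.

When the Hamiltonian is the sum of a convex function of $x$ and a convex function of $y$, one recovers Toland's duality [11], and more is known. Zhang [12, Section 3.7] has recently shown, under suitable regularity assumptions, that Toland's duality preserves the homotopy types of sublevel sets, the min-max values and the handle decompositions. For convex Hamiltonian systems, Abbondandolo and Kang [1] identified the Morse complex of Clarke's dual functional with the Floer complex. One is led to ask how much of the topology of $f$ passes to $h$ in Auchmuty's general setting.

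We answer this for the *admissible* functionals of Section 4. These are the smooth Morse functionals which have bounded second derivatives, grow quadratically along rays, obey the Palais–Smale condition and have a unique minimizer. Let $\varphi$ and $\psi$ be admissible. Theorem 6.2 says that

$$\min\varphi=\min\psi$$

is necessary and sufficient for there to be a smooth Lagrangian on $\ell^2\times\ell^2$, with bounded second derivative and uniformly concave in each variable, whose functionals (1.1) become $\varphi(w)+\|e\|^2$ and $\psi(w')+\|e\|^2$ under homeomorphisms. Here $e$ is an additional variable in $\ell^2$. Both $f$ and $h$ may be taken to be coercive Morse functionals obeying the Palais–Smale condition.

It follows that [3, Theorem 6.3] needs a further hypothesis. A quadratic example, in which $h$ is unbounded below, is enough to see that. Our theorem shows that coercivity and compactness do not repair it, and that no general topological relation survives beyond the equality of the minima. Counterexamples to other "double-min" assertions, those of Gao's bi-duality theory, were given in [10].

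The construction uses critical points of infinite index. Their invisibility to homotopy goes back to Palais [9], and their flexibility in another setting was shown by Abbondandolo and Majer [2]. We also use the homeomorphisms of Klee [6] and Bessaga [4] and the deformation method of Moser [8].

Section 2 contains the definitions and two elementary reductions. Section 3, the main step, constructs Lagrangians with one critical value which can be moved over an arbitrarily long range with little effect on the others. Section 4 uses them to realize a given primal functional, and Section 5 identifies the dual. The main theorems are in Section 6. Section 7 describes two forms of correspondence which remain true, and Section 8 gives examples.

## 2. REGULAR LAGRANGIANS

All spaces are real separable Hilbert spaces, identified with their duals, and $E=\ell^2$. Smooth means $C^\infty$. A critical point is *non-degenerate* if its Hessian is invertible. Its *index* and *co-index* are the dimensions of the negative and positive spectral subspaces of the Hessian. A functional obeys (PS) if every sequence along which its derivative tends to $0$ has a convergent subsequence. Two functionals are *topologically* (or *smoothly*) *equivalent* if one is the composition of the other with a homeomorphism (or diffeomorphism).

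A Lagrangian $L:X\times Y\to\mathbb R$ is called *regular* if

(R1) $L$ is smooth and $D^2L$ is bounded, and

(R2) there is a $c>0$ such that $D_x^2L\le -cI$ and $D_y^2L\le -cI$ everywhere.

The suprema in (1.1) are then attained at unique points $y=\xi(x)$ and $x=\eta(y)$, and $\xi,\eta$ are smooth by the implicit function theorem. Write

$$D^2L=\begin{pmatrix}-A&C^*\\ C&-B\end{pmatrix}.$$

Then $Df(x)=D_xL(x,\xi(x))$, $Dh(y)=D_yL(\eta(y),y)$ and, as in [3, Lemma 5.2],

$$D^2f(x)=C^*B^{-1}C-A,\qquad D^2h(y)=CA^{-1}C^*-B.\tag{2.1}$$

The right-hand sides are evaluated at $(x,\xi(x))$ and $(\eta(y),y)$, respectively.

**Lemma 2.1.** *Let $L$ be regular. The projections map the critical points of $L$ bijectively onto those of $f$ and of $h$, and preserve values and non-degeneracy. If one of $L,f,h$ obeys* (PS), *they all do. If $f$ and $h$ attain their infima, then $\min f=\min h$.*

*Proof.* The first statement follows from the formulas above, since (2.1) gives the Schur complements of $D^2L$. The second follows from (R1) and the inequality $\|y-\xi(x)\|\le c^{-1}\|D_yL(x,y)\|$, with its analog for $\eta$. Finally, $\min f$ is a critical value of $f$ and hence a value of $h$, so $\min h\le\min f$. The reverse inequality is symmetric. ∎

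The comparison of $L$ with $f$ in the first two statements uses concavity only in the variable being eliminated. It therefore applies also to $M$ and $F$, and to $M$ and $G$, in the next lemma. That lemma allows the two problems to share a variable in which no concavity is assumed. Its proof uses a sup-convolution, as in [7].

**Lemma 2.2.** *Let $M:W\times X\times Y\to\mathbb R$ be smooth with bounded second derivative, and let $M(w,\cdot,\cdot)$ obey* (R2) *uniformly in $w$. Put*

$$F(w,x)=\sup_yM(w,x,y),\qquad G(w,y)=\sup_xM(w,x,y).$$

*For small $\sigma>0$,*

$$L((w,x),(v,y))=M(w,x,y)-\|w-v\|^2/2\sigma$$

*is regular. It has $f=F$ and $h\ge G$, and $h$ is smoothly equivalent to $G$.*

*Proof.* Regularity follows from the bound on $D^2M$, and clearly $f=F$. Also $h=G_\sigma\geq G$, where $G_0=G$ and

$$G_s(v,y)=\sup_w\,[\,G(w,y)-\|w-v\|^2/2s\,].$$

The second derivative of $G$ is bounded. Hence, if $\sigma$ is small and $0\le s\le\sigma$, the equation $w=v+sD_wG(w,y)$ has a unique solution, which is smooth in $(s,v,y)$ and uniformly Lipschitz in $(v,y)$. Let $P=D_wG(w,y)$ at this solution. Then

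$$G_s=G(w,y)-\tfrac s2\|P\|^2,\qquad D_vG_s=P,\qquad \partial_sG_s=\tfrac12\|P\|^2 .$$

Thus $G_s$ is constant along the trajectories of the smooth, globally Lipschitz field $(-P/2,0)$. Its flow gives the equivalence. ∎

## 3. A FAMILY OF MODEL LAGRANGIANS

Let $S:E\to E$ be a linear isometry whose range has infinite codimension, and put

$$q(x,y)=2\langle Sx,y\rangle-\tfrac12\|x\|^2-\tfrac12\|y\|^2.\tag{3.1}$$

The primal functional of $q$ is $\frac32\|x\|^2$. Its dual is $2\|S^*y\|^2-\frac12\|y\|^2$, which has infinite index and is unbounded below. We shall place a critical point of this kind inside a coercive problem, at an adjustable level. Let $Z=\mathbb R\times E$.

**Proposition 3.1.** *There is an $a_0\ge1$ with the following property. For each $a_1>a_0$ there are a smooth family $N_a:Z\times Z\to\mathbb R$, $a_0\le a\le a_1$, a quadratic form $Q$ and a $\delta>0$ such that:*

(N1) *$Q$ and the $N_a$ are regular, uniformly in $a$. The primal and dual functionals of $Q$ are positive definite. The function $N_a(z)-Q(z)$ of $(a,z)$ is constant outside a bounded set and has bounded derivatives of orders $0,1,2$.*

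(N2) *$N_a(0)=a$, and $0$ is a non-degenerate critical point of $N_a$. There the primal functional has index $0$, while the dual has infinite index and co-index.*

(N3) *At every $(a,z)$, either $\|DN_a(z)\|\ge\delta\|z\|$, or*

$$N_a(z)-\tfrac12\langle DN_a(z),z\rangle\ \ge\ \delta+2a\,|\partial_aN_a(z)|.\tag{3.2}$$

It is essential that the factor $2$ in (3.2) does not depend on $a_1$.

*Proof.* Write $z=((\mu,x),(\lambda,y))$ and $u=(x,y)$. Choose a smooth, even, convex function $\vartheta$ with $\vartheta(s)=|s|$ for $|s|\ge1$, and define a smooth minimum by

$$s\sqcap t=\tfrac12\,(s+t-\vartheta(s-t)).$$

This is concave, and its two partial derivatives are non-negative with sum $1$. Hence $\sqcap$ preserves concavity in any group of variables. It equals $\min(s,t)$ when $|s-t|\ge1$, so $s\sqcap t\ge\min(s,t-1)$ always.

*Step 1. A coercive extension of $q$.* Let $p$ be a smooth, radial, convex, Lipschitz function on $E$ with $0\le p(x)\le\frac12\|x\|^2$, and with $p(x)=\frac12\|x\|^2$ for $\|x\|\le1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and equal to $0$ on $[\frac12,\infty)$. Put

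$$g(u)=2\chi(\|u\|^2)\,\langle Sx-x,y\rangle .$$

The last factor is linear in each variable. Therefore $\|D_x^2g\|$ and $\|D_y^2g\|$ are bounded by a constant times $\sup_s(|s\chi'(s)|+|s^2\chi''(s)|)$. Taking $\chi$ to be a slowly varying function of $\log s$, we make both at most $\frac14$. Note that $|g|\le1$.

Let $b:E\times E\to[0,1]$ be smooth and radial, equal to $1$ near $0$, and supported in an open ball about $0$ on which $\chi(\|u\|^2)=1$. Put $a_0=\max(1,4\sup\|D^2b\|)$, and for $a\ge a_0$ let

$$J_a(u)=2\langle x,y\rangle-p(x)-p(y)+g(u)-b(u)/a .$$

Then $J_a$ is concave in $x$ and in $y$, and $J_a=q-b/a$ near $\operatorname{supp}b$. The spectrum of $D^2q$ is $\{1,-1,-3\}$. Hence

$$\|DJ_a(u)\|\ge\tfrac34\|u\|\ \text{ on }\operatorname{supp}b,\qquad J_a(x,x)\ge\|x\|^2-2\ \text{ on }E.\tag{3.3}$$

*Step 2. Homogenization.* Given $a_1$, put

$$\theta=\tfrac1{20},\qquad T=a_1+3,\qquad \varepsilon=\frac{\theta}{16(T+2)},$$

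$$I_0=[\theta,T],\qquad I_1=[\theta/2,T+1],\qquad I_2=[\theta/4,T+2].$$

Thus $\varepsilon\le\lambda/(4\mu)$ for all $\lambda,\mu\in I_2$. For $\lambda,\mu>0$ define

$$P_a(z)=\lambda\mu\,J_a(\hat u),\qquad \hat u=(\hat x,\hat y)=(x/\mu,\ y/\lambda).$$

The perspective of a concave function is concave, so $P_a$ is concave in $(\mu,x)$ and in $(\lambda,y)$. Let

$$q_1(u)=2\langle x,y\rangle-\varepsilon\|u\|^2+2(T+2)^2+2 .$$

Suppose $\lambda,\mu\in I_2$. Since $P_a\le2\langle x,y\rangle+\lambda\mu$, we have $P_a\sqcap q_1=P_a$ near the set $\|u\|\le T+2$. That set contains all points with $\hat u\in\operatorname{supp}b$. Since $p$ has linear growth, $P_a\sqcap q_1=q_1$ for large $\|u\|$, uniformly in $a,\lambda,\mu$.

Choose a smooth $\zeta:\mathbb R\to[0,1]$ which equals $1$ near $I_1$ and is supported in the interior of $I_2$. On $Z\times Z$ define

$$\Pi_a(z)=q_1(u)-\varepsilon\|u\|^2+\zeta(\mu)\zeta(\lambda)\,(P_a\sqcap q_1-q_1).$$

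The last term has bounded support and bounded derivatives. We have $D_x^2\Pi_a,\ D_y^2\Pi_a\le-2\varepsilon I$ everywhere. The Hessian of $\Pi_a$ in $(\mu,x)$ is non-positive when $\mu\in I_1$, and its Hessian in $(\lambda,y)$ is non-positive when $\lambda\in I_1$.

Moreover, for each $(\mu,x,\lambda)$ there is a $y$ with

$$\|y\|\le\|x\|/\varepsilon\qquad\text{and}\qquad\Pi_a(z)\ge-2\lambda_+\mu_+ .\tag{3.4}$$

Indeed, if $\lambda,\mu\in I_2$, let $k=\lambda/\mu$ and $y=kx$. Then $\varepsilon\|u\|^2\le\frac12k\|x\|^2$. By (3.3), both $P_a$ and $q_1-1$ are at least $k\|x\|^2-2\lambda\mu$, and (3.4) follows. In the other cases take $y=x$. The same statement holds with the two variables interchanged.

*Step 3. The scalar variables.* Let

$$\ell(\mu,\lambda)=\min\{(T-\mu)(\lambda-\theta),\ (\mu-\theta)(T-\lambda)\}.$$

Put $B_0=0$ on $I_0\times I_0$ and $B_0=\ell$ elsewhere. This function is continuous. The section $B_0(\cdot,\lambda)$ equals $\min(0,\ell(\cdot,\lambda))$ if $\lambda\in I_0$, and equals $\ell(\cdot,\lambda)$ otherwise. So $B_0$ is concave in $\mu$, and likewise in $\lambda$. For $\mu,\lambda>\theta$,

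$$B_0=-\max\{(\mu-T)_+(\lambda-\theta),\ (\lambda-T)_+(\mu-\theta)\},$$

which is non-increasing in both variables. With $d=\operatorname{dist}(\cdot,I_0)$, put

$$B_1=B_0-\tfrac14d(\mu)^2-\tfrac14d(\lambda)^2 .$$

Then $B_1+\lambda\mu+\frac14(\mu^2+\lambda^2)$ is Lipschitz, and $B_1=\frac12d(\mu)^2\ge0$ on the line $\lambda+\mu=T+\theta$.

Let $B_2$ be the convolution of $B_1$ with an even, non-negative mollifier of radius less than $\theta/4$, and define

$$N^1_a(z)=\lambda+\mu+\Gamma B_2(\mu,\lambda)+\Pi_a(z).$$

For any such mollifier, $B_2$ is separately concave and

$$\partial_\mu^2B_2\le-\tfrac12\ \text{ if }\mu\notin I_1,\qquad \partial_\mu B_2\le-\tfrac14\ \text{ if }\mu\ge T+1,\ \lambda\ge2\theta.$$

The symmetric inequalities also hold. By Step 2, we may therefore fix $\Gamma$, independently of the mollifier, so large that $N_a^1$ is concave in $(\mu,x)$ and in $(\lambda,y)$, and

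$$\|DN_a^1\|\ge1\quad\text{if }\min(\lambda,\mu)\ge2\theta\text{ and }\max(\lambda,\mu)\ge T+1.\tag{3.5}$$

Then fix the mollifier so that $\Gamma|B_2-B_1|\le\theta$ everywhere.

Let $\gamma(\mu)$ be the point of $[\theta,T+2]$ nearest to $\mu$. For each $(\mu,x)$ there is a $(\lambda,y)$, bounded when $(\mu,x)$ is bounded, with

$$N_a^1(z)\ge\tfrac12\gamma(\mu).\tag{3.6}$$

If $\mu\in I_0$, take $\lambda=\theta$, and (3.4) gives $N_a^1\ge0.9\mu$. If $\mu\notin I_0$, take $\lambda=T+\theta-\mu$. Then $\lambda_+\mu_+\le\theta(T+\theta)$, and (3.4) gives

$$N_a^1\ge0.9(T+\theta)-\theta\ge\tfrac12(T+2).$$

Again the symmetric statement holds.

*Step 4. Normalization at infinity.* Let $z_a=((a,0),(a,0))$ and

$$Q_1=-\Gamma\big[\lambda\mu+\tfrac14(\mu^2+\lambda^2)\big]+2\langle x,y\rangle-2\varepsilon\|u\|^2,$$

$$Q_2=-\Gamma\big[\lambda\mu+\tfrac13(\mu^2+\lambda^2)\big]+2\langle x,y\rangle-3\varepsilon\|u\|^2.$$

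The function $N_a^1(z+z_a)-Q_1(z)$ is Lipschitz, uniformly in $a$. Put

$$N_a^2(z)=N_a^1(z+z_a)\sqcap(Q_2(z)+C_0).$$

The Hessians of the convex combinations of $Q_1$ and $Q_2$ have uniformly bounded inverses. So there are $c,R>0$, independent of $a$ and $C_0$, with

$$\|DN_a^2(z)\|\ge c\|z\|\qquad\text{for }\|z\|\ge R.\tag{3.7}$$

Choose $C_0$ so that $N_a^2(z)=N_a^1(z+z_a)$ for $\|z\|\le R+1$. Since $Q_1-Q_2$ is positive definite, $N_a^2=Q_2+C_0$ outside a bounded set. Near $0$,

$$N_a^2=a-\frac{\lambda\mu}{a}+2\langle Sx,y\rangle-\frac{a+\lambda}{2(a+\mu)}\|x\|^2-\frac{a+\mu}{2(a+\lambda)}\|y\|^2-\varepsilon\|u\|^2 .\tag{3.8}$$

Thus $0$ is a non-degenerate critical point, uniformly in $a$.

*Step 5. $N_a^2$ obeys* (N3). Suppose not. Then both alternatives fail with $\delta=1/n$ at points $(a_n,z_n)$. By (3.7) and (3.8), $\|z_n\|$ is eventually at most $R$ and bounded away from $0$. We work with $N^1=N^1_{a_n}$ at the points $z_n+z_{a_n}=((\mu,x),(\lambda,y))$, omitting the index $n$. At these points $DN^1\to0$, and

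$$\limsup\,\big(N^1-2a|\partial_aN^1|\big)\le0 .\tag{3.9}$$

Here we have used that the translation by $z_a$ changes $\partial_a$ only by $(\partial_\mu+\partial_\lambda)N^1=o(1)$.

Let $\bar\gamma=\max(\gamma(\mu),\gamma(\lambda))\ge\theta$. By (3.6), its symmetric version and separate concavity,

$$N^1\ge\tfrac12\bar\gamma-o(1).$$

On the other hand,

$$a\,\partial_aN^1=a^{-1}\zeta(\mu)\zeta(\lambda)\,\lambda\mu\,b(\hat u),$$

understood to be $0$ outside $I_2\times I_2$. If this vanishes, or if $\min(\lambda,\mu)\le2\theta$, then $2a|\partial_aN^1|\le4\theta\bar\gamma=\bar\gamma/5$. By (3.9) this happens for only finitely many $n$. In view of (3.5), we eventually have

$$\lambda,\mu\in[2\theta,T+1],\qquad \hat u\in\operatorname{supp}b.$$

Near such points $\Pi_a=P_a-\varepsilon\|u\|^2$, so

$$(\lambda^{-1}D_xN^1,\ \mu^{-1}D_yN^1)=DJ_a(\hat u)-2\varepsilon\,(\mu\hat x/\lambda,\ \lambda\hat y/\mu).$$

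By (3.3) the right-hand side has norm at least $\frac14\|\hat u\|$. Hence $\hat u\to0$. Since $\partial_\mu P_a=\lambda\,[J_a(\hat u)-\langle D_xJ_a(\hat u),\hat x\rangle]$ and $J_a(0)=-1/a$, we obtain

$$1-\lambda/a+\Gamma\partial_\mu B_2\to0,\qquad 1-\mu/a+\Gamma\partial_\lambda B_2\to0 .$$

Both derivatives of $B_2$ are non-positive here, so $\lambda,\mu\le a+o(1)$. Thus $(\mu,\lambda)$ eventually lies in $[2\theta,T-2]^2$, where $DB_2=0$. It follows that $\lambda-a\to0$ and $\mu-a\to0$. Therefore $z_n\to0$, a contradiction.

*Step 6. Uniform concavity.* Put $N_a=N_a^2-\varepsilon'\|z\|^2$ and $Q=Q_2-\varepsilon'\|z\|^2$, with $\varepsilon'>0$ small. Then (N1) holds. Neither side of (3.2) changes, so (N3) holds with a smaller $\delta$.

Let $k=\frac12+\varepsilon+\varepsilon'<1$ and $k'=(4a^2\varepsilon')^{-1}-\varepsilon'>0$. By (3.8), the quadratic terms of the primal and dual functionals at $0$ are

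$$k'\mu^2+(k^{-1}-k)\|x\|^2\qquad\text{and}\qquad k'\lambda^2+k^{-1}\|S^*y\|^2-k\|y\|^2 .$$

This proves (N2). ∎

## 4. REALIZATION OF THE PRIMAL FUNCTIONAL

Let $W$ be a non-zero Hilbert space of finite or infinite dimension. A functional $\varphi:W\to\mathbb R$ is called *admissible* if

(A1) $\varphi$ is smooth, $D^2\varphi$ is bounded, and $\langle D\varphi(w),w\rangle\ge c\|w\|^2$ for some $c>0$ and all large $\|w\|$,

(A2) $\varphi$ obeys (PS) and its critical points are non-degenerate, and

(A3) $\varphi$ attains its infimum at exactly one point.

These conditions are invariant under translations. In this section we assume that $\min\varphi=\varphi(0)=0$. Write $r=\|w\|$, and let a subscript $r$ denote the derivative in the direction $w/r$.

Since $\varphi\ge0$ and $D^2\varphi$ is bounded, $\|D\varphi\|^2\le C\varphi$. By (A2) and (A3), every minimizing sequence therefore converges to $0$. As $D^2\varphi(0)$ is positive definite, there are $m>0$, $m'>3m$ and $c>0$ such that

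$$\varphi_r\ge cr\qquad\text{outside }\ \Omega=\{3m<\varphi<m'\}.\tag{4.1}$$

The set $\Omega$ is bounded, and bounded away from $0$. It contains all the non-zero critical points.

Let $\rho(r)$ be smooth and non-decreasing, constant near $0$ and zero for large $r$, with $\rho'(\|w\|)=1$ on $\Omega$. Put

$$\kappa=m^{-1}\sup_\Omega\|D\varphi\|,\qquad a(w)=a_0e^{-\kappa\rho(r)},\qquad a_1=a(0).$$

Take $N_a$, $Q$ and $\delta$ from Proposition 3.1 for this $a_1$, and let $R_a=N_a-a-Q$.

For a small $\omega_0\in(0,m/2)$, choose a smooth $\omega:[0,\infty)\to(0,\infty)$ with $0\le\omega'\le1$ such that

- $\omega=\omega_0$ on $[0,m]$,
- $\omega(s)=s-m$ on $[2m,m']$,
- $\omega$ is constant on $[m'+1,\infty)$.

Put $t(w)=\omega(\varphi(w))/a(w)$. Then

$$(\log t)_r=\kappa\rho'+\frac{\omega'}{\omega}\varphi_r\ \ge\ \tfrac12\kappa\rho'=\tfrac12|(\log a)_r| .\tag{4.2}$$

This follows from (4.1) outside $\Omega$, and from $\omega\ge2m$ on $\Omega$.

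Finally, let $\beta:[0,\infty)\to[0,1]$ be smooth, with $\beta=0$ on $[0,m/4]$ and $\beta=1$ on $[m/2,\infty)$. From now on write $z=(x,y)$ with $x,y\in Z$, and define

$$M(w,z)=\varphi(w)+Q(z)+\beta(\varphi(w))\;t\,R_a(z/\sqrt t),\qquad a=a(w),\ t=t(w).\tag{4.3}$$

Up to an additive constant, $M(w,\cdot)$ is a convex combination of $Q$ and $tN_a(\cdot/\sqrt t)$. The function $t$ takes values in a compact subset of $(0,\infty)$, and both $a$ and $t$ are constant for large $r$. By (N1), the last term in (4.3) is bounded, with bounded first and second derivatives. Thus Lemma 2.2 applies to $M$, and the functionals $F$ and $G$ defined there are coercive and bounded below. Also

$$M(w,0)=\varphi(w),\qquad D_zM(w,0)=0 .\tag{4.4}$$

Choose $m''>m'$ so that $a$ and $t$ are constant near $\{\varphi\ge m''\}$, and let

$$\Sigma=\{m/4\le\varphi\le m/2\}\cup\{\varphi\ge m''\}.$$

**Lemma 4.1.** *If $\omega_0$ is small, there is a $\delta_1>0$ such that at every $(w,z)$ either*

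(i) *$\|D_zM\|\ge\delta_1\|z\|$, or*

(ii) *$w\ne0$ and $M_r\ge\delta_1$.*

*When $w\in\Sigma$,* (ii) *holds for all $z$.*

*Proof.* Where $\varphi\le m/4$ we have $M=\varphi+Q$, so (i) holds. Where $m/4\le\varphi\le m/2$ we have $t=\omega_0/a$, so $M_r=\varphi_r+O(\omega_0)$ uniformly in $z$. The function $a$ and the family $N_a$ were chosen before $\omega_0$. Hence (4.1) gives (ii) if $\omega_0$ is small. Where $\varphi\ge m''$ we have $M_r=\varphi_r$, and (ii) holds again.

At the remaining points $\beta=1$. With $\hat z=z/\sqrt t$,

$$M=\varphi-\omega(\varphi)+tN_a(\hat z),\qquad D_zM=\sqrt t\,DN_a(\hat z).$$

The first alternative in (N3) gives (i). The second, together with (4.2), gives

$$\begin{aligned}M_r&=(1-\omega')\varphi_r+t_r\big[N_a-\tfrac12\langle DN_a,\hat z\rangle\big]+t\,(\log a)_r\,a\,\partial_aN_a\\&\ge(1-\omega')\varphi_r+\delta t_r .\end{aligned}$$

On $\Omega$ we have $\omega'=1$, and this is at least $\delta\kappa t/2$. Outside $\Omega$ we have $t_r\ge\omega'\varphi_r/a_1$, and it is at least $\min(1,\delta/a_1)\,\varphi_r$. Both quantities have positive lower bounds on the sets concerned. ∎

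**Corollary.** *$M$, $F$ and $G$ obey* (PS). *Their critical points are the points $(w,0)$ with $D\varphi(w)=0$, and these are non-degenerate. Those with $w\neq0$ have infinite index and co-index for $G$.*

*Proof.* If $DM(w_n,z_n)\to0$, then (i) eventually holds, so $z_n\to0$. By (4.4) and the bound on $D^2M$, we get $D\varphi(w_n)\to0$. This proves (PS) and identifies the critical points.

By (4.4), the Hessian of $M$ at a critical point is $D^2\varphi(0)\oplus D^2Q$ if $w=0$. It is $D^2\varphi(w)\oplus D^2N_a(0)$ if $w\neq0$, since then $w\in\Omega$. Now apply (N2) and the remark after Lemma 2.1. ∎

**Lemma 4.2.** *$F$ is smoothly equivalent to $\varphi(w)+\|x\|^2$ on $W\times Z$.*

*Proof.* The derivatives of $F$ are those of $M$ at the maximizing $y$, and $\|z\|\geq\|x\|$. Hence (4.4) and Lemma 4.1 remain true with $(F,x)$ in place of $(M,z)$.

Let $\rho_1(r)\ge0$ be smooth, non-decreasing, and constant near $0$ and near $\infty$, with $\rho_1'(\|w\|)=1$ on $\{m/2\le\varphi\le m''\}$. For a large $k$, put $\nu=e^{k\rho_1(r)}$ and

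$$F_1=\varphi+\nu\|x\|^2,\qquad F_s=(1-s)F+sF_1,\quad 0\le s\le1 .$$

Rescaling $x$ turns $F_1$ into $\varphi+\|x\|^2$, so it suffices to compare $F$ with $F_1$. We claim that, for some $\delta_2>0$, one of the following holds at every $(s,w,x)$:

(a) $\|D_xF_s\|\ge\delta_2\|x\|$, and $D_x^2F_s(w,0)$ is positive definite;

(b) $w\ne0$ and $(F_s)_r\ge\delta_2$.

If $w\in\Sigma$, then (b) follows from Lemma 4.1 and (4.1). If $\varphi<m/4$, then $F-\varphi$ is a fixed positive definite form in $x$, and (a) holds.

Suppose $m/2<\varphi<m''$. By (N2), and since $a$ and $t$ range over compact sets, there is an $r_0>0$ such that $D_x^2F$ is uniformly positive definite for $\|x\|\le r_0$. So (a) holds for these $x$. Now let $\|x\|>r_0$. In this region $F_r,\varphi_r\ge-C$ for some $C\ge2$. Fix $\tau\in(0,1)$ with $(1-\tau)\delta_1-C\tau\ge\delta_1/2$. If $s\nu\le\tau$, then $s\le\tau$, and (i) implies (a) while (ii) implies (b). If $s\nu>\tau$, then

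$$(F_s)_r\ge-C+k\tau r_0^2,$$

and (b) holds when $k$ is large. This proves the claim.

Put $\Delta=F_1-F$. By (4.4) and the bounds on second derivatives, $|\Delta|\le C\|x\|^2$. We solve

$$\Delta+\langle DF_s,V\rangle=0\tag{4.5}$$

locally for a smooth field $V=(V^w,V^x)$.

- Near a point obeying (b), take $V=-\Delta\,(w/r,0)/(F_s)_r$.
- Near a point obeying (a) with $x\ne0$, take $V=-\Delta\,(0,D_xF_s)/\|D_xF_s\|^2$.
- Near a point obeying (a) with $x=0$, Taylor's formula gives $D_xF_s=\mathcal Ax$ and $\Delta=\langle\mathcal Bx,x\rangle$. Here $\mathcal A,\mathcal B$ are smooth symmetric operator functions and $\mathcal A$ is invertible. Take $V=(0,-\mathcal A^{-1}\mathcal Bx)$.

On sufficiently small neighborhoods, all these fields obey

$$\|V^x\|\le C(1+\|x\|),\qquad\|V^w\|\le C\|x\|^2$$

with a single constant $C$. A smooth partition of unity gives a global solution of (4.5) with the same bounds. These bounds show that its flow exists, forwards and backwards, for $0\le s\le1$. By (4.5), $F_s$ is constant along the flow, and the lemma follows. ∎

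## 5. CRITICAL POINTS OF INFINITE INDEX

Let $\mathbb S$ be the unit sphere of $E$. We use two classical facts [4, 6]:

1. $\mathbb S$ is homeomorphic to $E$.
2. There is a homeomorphism $\pi:E\setminus\{0\}\to E$ with $\pi(v)=v$ for $\|v\|\ge1$.

By the first, there is a homeomorphism $j:\mathbb S\times\mathbb S\to\mathbb S$. For $s>0$ put $\pi_s(v)=s\pi(v/s)$. This maps the punctured ball of radius $s$ onto the whole ball, and is the identity outside it.

**Lemma 5.1.** *For $u,v\in E$, let $\tau=\|u\|^2-\|v\|^2$ and $\sigma=\|u\|\,\|v\|$. For each $\epsilon>0$, there is a homeomorphism*

$$U=\{|\tau|\le\epsilon,\ \sigma\le\epsilon\}\ \longrightarrow\ [-\epsilon,\epsilon]\times\{e\in E:\|e\|\le\epsilon\}$$

*whose first component is $\tau$, and whose second component equals $\epsilon\,j(u/\|u\|,v/\|v\|)$ where $\sigma=\epsilon$.*

*Proof.* Let $U'$ consist of the origin and those points of $U$ with $u\ne0$ and $v\ne0$. We first map $U'$ onto $U$. Where $\tau>0$, replace $(u,v)$ by

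$$v'=\pi_{\sqrt\tau/2}(v),\qquad u'=(\tau+\|v'\|^2)^{1/2}\,u/\|u\| .$$

Use the symmetric formula where $\tau<0$, and the identity where $\tau=0$. This is a bijection which preserves $\tau$. A point which is moved obeys $\|u\|^2+\|v\|^2\le\frac32|\tau|$, and so does its image. Hence the map and its inverse are continuous also where $\tau=0$, and the map is the identity where $\sigma=\epsilon$.

Next send $(u,v)\in U'$ to $(\tau,\ \sigma j(u/\|u\|,v/\|v\|))$, and send the origin to $(0,0)$. Since

$$\|u\|^2+\|v\|^2=(\tau^2+4\sigma^2)^{1/2},$$

this is a homeomorphism of $U'$ onto the required cylinder with the points $(\tau,0)$, $\tau\ne0$, removed.

Finally apply $(\tau,e)\mapsto(\tau,\pi_{|\tau|}(e))$, taken to be the identity when $\tau=0$. Points are moved only within $\{\|e\|<|\tau|\}$. So this is a homeomorphism onto the whole cylinder, and it fixes the points with $\|e\|=\epsilon$. Composing the inverse of the first map with the other two proves the lemma. ∎

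**Proposition 5.2.** *Let $G:E\to\mathbb R$ be smooth and bounded below, with bounded second derivative, and let it obey* (PS). *Suppose its critical points are non-degenerate, and that all but one have infinite index and co-index. Then $G$ is topologically equivalent to $\min G+\|y\|^2$.*

*Proof.* There are finitely many critical points, by (PS) and non-degeneracy. Assume $\inf G=0$. As in Section 4, every minimizing sequence converges to the exceptional critical point. By the Morse lemma [9], for small $c_0>0$ the set $\{G\le c_0\}$ is homeomorphic to a ball, with $G$ corresponding to $\|y\|^2$.

It suffices to show that each $c>0$ has an $\epsilon>0$ for which the band $G^{-1}[c-\epsilon,c+\epsilon]$ is a topological product, with $G$ as the projection onto the interval. Joining such product structures end to end then identifies $G^{-1}[c_0,\infty)$ with $[c_0,\infty)\times\mathbb S$.

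Around each critical point at level $c$, take a Morse chart in which $G=c+\|u\|^2-\|v\|^2$ with $u,v\in E$. We may take these charts to be disjoint and bi-Lipschitz. Patch the fields

$$\frac{(u,-v)}{2(\|u\|^2+\|v\|^2)}$$

near the critical points with $DG/\|DG\|^2$ elsewhere. In a narrow band, this gives a smooth field $V$ off the critical points with $\langle DG,V\rangle=1$. By (PS), $V$ is bounded outside each neighborhood of the critical points.

For small $\epsilon$, the sets $U$ of Lemma 5.1 lie where $V$ is the model field. Its flow preserves $\sigma$, $u/\|u\|$ and $v/\|v\|$. Remove the parts $\{\sigma<\epsilon\}$ of these sets from the band. The remainder is a closed union of trajectories which cross the whole band, so it is a product. On $\{\sigma=\epsilon\}$ this product structure agrees with that of Lemma 5.1. Together they give a product structure on the band. ∎

## 6. INDEPENDENCE OF THE PRIMAL AND DUAL PROBLEMS

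**Theorem 6.1.** *Let $\varphi:W\to\mathbb R$ be admissible, with minimum $\alpha$. There is a regular Lagrangian on $E\times E$ such that*

(i) *$f$ and $h$ are coercive, obey* (PS) *and have only non-degenerate critical points,*

(ii) *$f$ is smoothly equivalent to $\varphi(w)+\|e\|^2$ on $W\times E$, and*

(iii) *$h$ is topologically equivalent to $\alpha+\|e\|^2$ on $E$, and every critical point of $h$ other than its minimizer has infinite index.*

*Proof.* Normalize $\varphi$ as in Section 4 and apply Lemma 2.2 to (4.3). The spaces $Z$ and $W\times Z$ are isomorphic to $E$. Since $f=F$ and $h\ge G$, both functionals are coercive. The rest of (i) follows from Lemma 2.1 and the corollary to Lemma 4.1. Statement (ii) is Lemma 4.2. Since $h$ is smoothly equivalent to $G$, (iii) follows from the same corollary and Proposition 5.2. ∎

**Corollary.** *The correspondence of local minima stated in* [3, Theorem 6.3] *can fail even when $L$ is regular and* (i) *holds.*

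*Proof.* Take $\Lambda=I$ and $H=\langle x,y\rangle-L$. Then $H$ is smooth and uniformly convex in each variable, and its partial polars are finite with Lipschitz derivatives. So the hypotheses (L1)–(L8) of that theorem hold. The anomalous critical points are exactly the critical points of $L$. If $\varphi$ has a local minimum which is not global, so does $f$. By (iii), the corresponding critical point of $h$ is not a local minimum. ∎

*Remark.* The argument in [3] compares values only at points of the form $\eta(y)$ or $\xi(x)$, and these need not fill a neighborhood. For (3.1), the range of $\xi$ has infinite codimension.

We now obtain the full description.

**Theorem 6.2.** *Let $\varphi:W\to\mathbb R$ and $\psi:W'\to\mathbb R$ be admissible. The following are equivalent:*

(i) $\min\varphi=\min\psi$.

(ii) *There is a regular Lagrangian on $E\times E$ for which $f$ is topologically equivalent to $\varphi(w)+\|e\|^2$ on $W\times E$, and $h$ is topologically equivalent to $\psi(w')+\|e\|^2$ on $W'\times E$.*

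*When these hold, $f$ and $h$ may be taken to be coercive, to obey* (PS) *and to have only non-degenerate critical points.*

*Proof.* If (ii) holds, then $f$ and $h$ attain their infima, and Lemma 2.1 gives (i).

Conversely, let $\alpha$ be the common minimum. Apply Theorem 6.1 to $\varphi-\alpha$ and to $\psi-\alpha$. This gives Lagrangians $L_1,L_2$, with functionals $f_1,h_1$ and $f_2,h_2$. Put

$$L((x_1,x_2),(y_1,y_2))=\alpha+L_1(x_1,y_1)+L_2(y_2,x_2).$$

This Lagrangian is regular, and

$$f=\alpha+f_1(x_1)+h_2(x_2),\qquad h=\alpha+h_1(y_1)+f_2(y_2).$$

Each of $h_1,h_2$ is topologically equivalent to $\|e\|^2$, and $E\times E$ is isometric to $E$. This proves (ii). Coercivity, (PS) and non-degeneracy pass to sums in independent variables. ∎

The theorem concerns topological equivalence. Smooth equivalence on both sides would, by Lemma 2.1, require $\varphi$ and $\psi$ to have the same critical values. We do not classify the pairs for which it is possible, nor do we treat functionals with several global minimizers.

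## 7. SURVIVING CORRESPONDENCES

Our Lagrangians have a mixed derivative which fails to be semi-Fredholm somewhere, and their coupling may be very strong compared with their concavity. The next two results show that neither feature can be avoided.

The first is an infinite dimensional form of [3, Theorem 5.3]. A condition on the Fredholm index of a fixed linear operator plays a related role in [12, Theorem 5].

**Theorem 7.1.** *Let $L$ be regular and let $f$ and $h$ attain their infima. Suppose the mixed derivative $C$ is semi-Fredholm at $(x,\xi(x))$ for every $x$. Then corresponding critical points of $f$ and $h$ have the same index. The hypothesis on $C$ holds if each $D^2f(x)$ is the sum of a non-negative operator and a compact one.*

*Proof.* Let $\mathcal T=B^{-1/2}CA^{-1/2}$ at $(x,\xi(x))$. By (2.1), $D^2f(x)$ is congruent to $\mathcal T^*\mathcal T-I$. At a critical point, $D^2h$ is congruent to $\mathcal T\mathcal T^*-I$.

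By Lemma 2.1, a minimizer of $f$ corresponds to a minimizer of $h$. There both operators are non-negative, so $\mathcal T$ is invertible. The index of a semi-Fredholm operator is locally constant [5, Chap. IV, §5], so $\mathcal T$ is Fredholm of index zero for every $x$. Its polar decomposition then shows that $\mathcal T^*\mathcal T$ and $\mathcal T\mathcal T^*$ are unitarily equivalent. This proves the first statement.

Under the last hypothesis, $\mathcal T^*\mathcal T$ is a compact perturbation of an invertible operator. Hence $\mathcal T$ has closed range and finite dimensional kernel. ∎

**Theorem 7.2.** *Let $L$ be regular on non-zero spaces, with $A,B\ge cI$ and $\|C\|\le Kc$ everywhere, and suppose $\min f=\min h=0$. For every $s\ge0$, the inclusion*

$$\{f\le s\}\longrightarrow\{f\le K^4s\}$$

*is homotopic to a map which factors through $\{h\le K^2s\}$.*

*Proof.* By (2.1), $D^2f\le\ell I$ with $\ell=c(K^2-1)$. Since $f$ has a minimum, $\ell\ge0$. Since $f\ge0$, we have $\|Df\|^2\le2\ell f$. The uniform concavity of $L(\cdot,\xi(x))$ gives

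$$h(\xi(x))\le f(x)+\frac{\|Df(x)\|^2}{2c}\le K^2f(x),\qquad\|\eta(\xi(x))-x\|\le\frac{\|Df(x)\|}{c}.$$

Similarly $f(\eta(y))\le K^2h(y)$. On the segment from $x$ to $\eta(\xi(x))$, Taylor's formula bounds $f$ by

$$f(x)\,(1+2\ell/c+\ell^2/c^2)=K^4f(x).$$

These segments give a homotopy from the inclusion to $\eta\circ\xi$. ∎

**Corollary.** *Suppose also that the sublevel sets of $h$ are path connected. If $f(x_1)=s_1>0$, and every path from $x_1$ to a minimizer of $f$ reaches the level $s_2$, then*

$$K\ge(s_2/s_1)^{1/4}.$$

*Proof.* By the theorem, $x_1$ can be joined to a minimizer within $\{f\le K^4s_1\}$. ∎

Thus $K$ cannot be bounded independently of $\varphi$ in Theorem 6.1. A local minimum which lies just above the global one, behind a high barrier, can disappear from the dual only when the coupling is strong.

## 8. EXAMPLES

(a) Let $P_1$ and $P_2$ be any two non-empty finite polyhedra. Embed each in some $\mathbb R^n$, and take a compact smooth neighborhood which deformation retracts onto it. Such a neighborhood is the set $\{\varphi\le0\}$ for a Morse function $\varphi$ which equals $\|w\|^2$ for large $w$ and has a unique minimizer. After multiplication by a positive constant, $\varphi$ is admissible with minimum $-1$.

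Adding $\|e\|^2$ does not change the homotopy types of sublevel sets. Theorem 6.2 therefore gives a regular Lagrangian, with coercive $f$ and $h$, such that

$$\{f\le0\}\simeq P_1,\qquad\{h\le0\}\simeq P_2 .$$

(b) On $W=W_0^{1,2}(0,1)$, consider the one dimensional case of the problem in [3, Section 12],

$$\varphi(w)=\int_0^1\big[\tfrac12w'(s)^2-K(s,w(s))\big]\,ds .$$

Assume $K$ is smooth and that $K_w$ and $K_{ww}$ are bounded. Then (A1) and (PS) hold. So $\varphi$ is admissible whenever the solutions of its Euler equation are non-degenerate and its minimizer is unique.

In that case, however many local minima $\varphi$ has, Theorem 6.1 gives a smooth change of variables after which $\varphi(w)+\|e\|^2$ has an anomalous dual with a single local minimum. The change of variables cannot be omitted when $\varphi$ has a second local minimum. Indeed, $D^2\varphi$ is a compact perturbation of the identity. So Theorem 7.1 applies to every regular Lagrangian whose primal functional is exactly $\varphi(w)+\|e\|^2$ and whose dual problem has a solution.
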